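# A Penalized Likelihood Estimate of a Smooth Positive Mixing Density That Is Nearly Minimax for Every Identifiable Kernel and Every Linear Functional

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum penalized likelihood can be applied to any mixture model, but its known convergence rates rest on structural conditions on the kernel. Liu, Levine and Zhu left the optimal choice of its smoothing parameter open. We consider a mixing density on a $p$-dimensional cube that is bounded away from zero and has $m>p$ square integrable derivatives. When the $m$th derivatives of the density are penalized and the smoothing parameter is a multiple of $1/n$, identifiability is the only condition needed on the kernel. With the multiple matched to a roughness bound, one estimate is asymptotically within a factor $5/4$ of the local minimax risk for all continuous linear functionals at once. The loss is squared error truncated at a level tending to infinity. The estimate is efficient for regular functionals, and its 95% Wald intervals have at least nominal asymptotic coverage without bias correction. For the log-density penalty of Liu, Levine and Zhu, the same conclusions hold for normal and double exponential kernels, and for gamma and Poisson kernels with parameter bounded away from zero. For some identifiable kernels, however, that penalty is inconsistent in the supremum norm at this level of smoothing.

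**Key words:** Mixture model; Mixing density; Nonparametric maximum penalized likelihood estimate; Smoothing parameter; Linear functional; Local minimax risk.

## 1 Introduction

Let $Y_1,\ldots,Y_n$ be a random sample from

$$h(y|g)=\int_{\mathcal X}f(y|x)g(x)\,dx, \tag{1.1}$$

where the kernel $f$ is known and the mixing density $g$ is not. For an interval $\mathcal X$, Liu, Levine and Zhu (2007) estimated $g$ by maximizing

$$\frac1n\sum_{i=1}^n\log h(Y_i|g)-\lambda\int_{\mathcal X}[(\log g)'']^2. \tag{1.2}$$

They called the result the nonparametric maximum penalized likelihood estimate (NPMPLE), gave a condition for its existence, and computed it by a functional EM algorithm. The method needs neither a Fourier transform nor a singular value decomposition, and it did well in their simulations for quite different kernels. They gave no error bounds, and they listed the optimal selection of $\lambda$ as an open problem.

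In this article we ask whether penalized likelihood is optimal in the same generality in which it can be applied, and for which $\lambda$. We answer these questions for linear functionals of $g$. These include values at interior and boundary points, probabilities of sets, moments, and the numerators and denominators of posterior means.

### 1.1 Existing theory for mixing density estimates

The relevant literature falls into three groups.

The first group studies particular estimates. Fan (1991) found optimal rates for deconvolution. Rates for penalized likelihood are available under spectral or source conditions that link the operator to the penalty (Cox and O'Sullivan, 1990; Werner and Hohage, 2012). Madrid-Padilla et al. (2018) proved consistency of a sieve version of log-density penalization for deconvolution, and Cai et al. (2025) studied deconvolution with the penalty $\int(g'')^2$. Kim and Sen (2026) and Di Marzio et al. (2026) obtained rates for other regularized likelihood estimates in convolution models. For direct observations, see Nickl (2007) on efficiency of plug-in estimates and Shang and Cheng (2013) on linear expansions of smoothing splines.

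The second group allows general kernels but builds a separate estimate for each functional. Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) characterized the minimax rate by a modulus of continuity. Ignatiadis and Wager (2022) constructed confidence intervals from affine estimates optimized for the target. These results do not describe any single estimate of $g$.

The third group concerns linear models. Speckman (1979) and Li (1982) showed that penalized least squares is the minimax linear estimate of every linear functional when its penalty weight is the noise variance divided by the roughness bound. Donoho (1994) showed that, with Gaussian noise, nonlinear estimates gain at most a factor $5/4$. This is the closest earlier work. Our choice of $\lambda$ and our lower bound argument come from it.

### 1.2 A choice of $\lambda$ that does not depend on the kernel

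We take $\lambda=1/(2nB)$, where $B$ is a roughness bound, and assume that $g$ is smooth and bounded away from zero on a cube. When the roughness of $g$ itself is penalized, we show that the linear theory carries over asymptotically to *every identifiable mixture model*. The kernel need not be continuous, translation invariant or even dominated, and nothing is assumed about its singular values.

The difficulty is that the likelihood must be linearized with an error smaller than the standard error of every functional. The usual argument needs the product of the number of resolved parameters and a power of the uniform error to be small. For a general kernel the first can grow like a power of $n$ while the second decreases arbitrarily slowly. We replace this requirement by a bound on the expected number of observations of high leverage, which holds for all kernels (Lemma 1).

The log-density penalty in (1.2) adds a second nonlinearity. We show that it is harmless for several standard kernels, and that it can destroy uniform consistency for others.

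### 1.3 Organization of the paper

Section 2 defines the estimates. Section 3 gives a finite-sample linear expansion, and Section 4 derives optimality and confidence intervals from it. Section 5 treats the estimate (1.2), and Section 6 states the limits of the results. All proofs are in the appendix.

## 2 The Penalized Likelihood Estimates

Let $\mathcal X=[0,1]^p$ and let $m>p$ be an integer. The setting of (1.2) is $p=1$, $m=2$. Put

$$\mathcal H=W^{m,2}(\mathcal X),\qquad \mathcal H_0=\Big\{u\in\mathcal H:\int u=0\Big\},\qquad J(u)=\|\nabla^mu\|_2^2,$$

where $\nabla^mu$ is the vector of partial derivatives of order $m$.

The kernel may be any Markov kernel from $\mathcal X$ to a measurable space. When the latent variable $X$ is uniform, let $\mu$ be the law of $Y$ and let $\Pi_y$ be the conditional law of $X$ given $Y=y$. Define $Ku(y)=\int u\,d\Pi_y$. Under the mixing density $g$, the variable $Y$ has $\mu$-density $Kg$. In model (1.1), $Kg(y)=h(y|g)/h(y|1)$.

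Fix $M>1$ and $B_0>0$. The true density is assumed to lie in

$$\mathcal G=\Big\{g\in\mathcal H:\ \int g=1,\ \ M^{-1}\le g\le M,\ \ J(g)\le B_0\Big\}.$$

For a fixed $B>0$, consider

$$l_\lambda(g)=\frac1n\sum_{i=1}^n\log Kg(Y_i)-\lambda J(L(g)),\qquad\lambda=\frac1{2nB}, \tag{2.1}$$

with one of two choices of $L$.

- **Density scale.** Here $L(g)=g$, and $\hat g$ maximizes (2.1) over all probability densities in $\mathcal H$. This is a concave problem.
- **Log scale.** Here $L(g)=\log g$, and $\hat g$ maximizes (2.1) over the densities in $\mathcal H$ with $1/M'\le g\le M'$, for a fixed $M'\ge2M$. Section 5.1 removes this restriction for standard kernels.

In either case $\hat g$ denotes any measurable choice of maximizer.

The kernel enters our error bounds through two numbers. With $N_n(u)^2=n\int(Ku)^2d\mu+J(u)$, let

$$\omega_n=\sup_{u\in\mathcal H_0,\,N_n(u)\le1}\|u\|_\infty,\qquad d_n=n\int\sup_{u\in\mathcal H_0,\,N_n(u)\le1}[Ku(y)]^2\,d\mu(y).$$

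Thus $\omega_n$ is the largest height of a smooth perturbation that $n$ observations cannot reliably detect, and $d_n$ is the effective number of parameters. Set $\gamma=(2m-2p)/(2m-p)\in(0,1)$ and

$$\epsilon_n=\begin{cases}\omega_n^\gamma&\text{on the density scale,}\\ \omega_n^\gamma+\omega_nd_n&\text{on the log scale.}\end{cases} \tag{2.2}$$

Call the kernel *identifiable* if distinct densities in $\mathcal H$ give distinct laws of $Y$.

**Proposition 1.** *On both scales a maximizer exists. For a fixed kernel, $\omega_n\to0$ if and only if the kernel is identifiable.*

On the density scale, therefore, the hypothesis $\epsilon_n\to0$ used below is exactly identifiability.

## 3 Linear Expansion of $\hat g$

For a positive density $g\in\mathcal H$ and $u\in\mathcal H_0$, let $I_g(u)=\int(Ku)^2/Kg\,d\mu$ be the Fisher information. Let $D_gu=\nabla^mu$ on the density scale and $D_gu=\nabla^m(u/g)$ on the log scale. The penalized information

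$$\|u\|_g^2=nI_g(u)+B^{-1}\|D_gu\|_2^2 \tag{3.1}$$

defines a Hilbert norm on $\mathcal H_0$ when $\omega_n$ is small. We write $\langle\cdot,\cdot\rangle_g$ for its inner product and $(\cdot,\cdot)$ for that of $L_2$. Define $\xi(y),b\in\mathcal H_0$ by

$$\langle\xi(y),u\rangle_g=\frac{Ku(y)}{Kg(y)},\qquad\langle b,u\rangle_g=-B^{-1}\big(\nabla^mL(g),D_gu\big),$$

and let $\zeta=\sum_i\xi(Y_i)$. Under $g$, the term $\zeta$ is centered noise and $b$ is a deterministic bias.

**Theorem 1.** *There are constants $c,C>0$, depending only on $p,m,B,B_0,M,M'$, with the following property. For every kernel and every $n$ with $\epsilon_n\le c$, and every $g\in\mathcal G$, there is an event $\Omega$ with $P_g(\Omega^c)\le C\epsilon_n^2$ on which the inequality constraints on $\hat g$ are inactive, and*

$$E_g\Big[\big(\|\hat g-g-\zeta-b\|_g^2+\|\hat g-g\|_\infty^2\big)1_\Omega\Big]\le C\epsilon_n^2 .$$

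The remainder is small in absolute terms, although $E_g\|\zeta\|_g^2$ is of order $d_n$ and typically diverges. This is what makes the theorem useful for all functionals at once.

By a *functional* we mean a continuous linear functional $T$ on $\mathcal H$ that does not vanish identically on $\mathcal H_0$. Put

$$\rho_n(T,g)=\sup\{T(u):u\in\mathcal H_0,\ \|u\|_g\le1\}.$$

Let $w$ attain this supremum, and let $\theta_n(T,g)=nI_g(w)\in[0,1]$. Then

$$\frac{T(\hat g)-T(g)}{\rho_n(T,g)}=\sum_{i=1}^n\frac{Kw(Y_i)}{Kg(Y_i)}+\langle w,b\rangle_g+\langle w,\hat g-g-\zeta-b\rangle_g . \tag{3.2}$$

The sum has mean zero and variance $\theta_n$. Theorem 1 bounds the last term uniformly in $T$.

**Corollary 1.** *Under the conditions of Theorem 1, every functional satisfies*

$$E_g\min\left\{\frac{[T(\hat g)-T(g)]^2}{\rho_n(T,g)^2},\ \frac1{\epsilon_n}\right\}\le\max\Big\{1,\frac{J(L(g))}B\Big\}+C\epsilon_n .$$

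## 4 Optimality and Confidence Intervals

### 4.1 Local minimax risk

Fix a density $g_*\in\mathcal H$ with $M^{-1}<g_*<M$. Take any $\delta_n\to0$ with $\delta_n/\omega_n\to\infty$, and let

$$\mathcal N_n=\Big\{g\in\mathcal H:\ \int g=1,\ \ \|g-g_*\|_\infty\le\delta_n,\ \ J\big(L(g)-L(g_*)\big)\le B\Big\}.$$

For a functional $T_n$ and an arbitrary estimate $\tilde T$, define

$$R_n(\tilde T)=\sup_{g\in\mathcal N_n}E_g\min\left\{\frac{[\tilde T-T_n(g)]^2}{\rho_n(T_n,g_*)^2},\ \frac1{\epsilon_n}\right\}.$$

**Theorem 2.** *Suppose $\epsilon_n\to0$, where the kernel may depend on $n$. For every sequence of functionals $T_n$,*

$$\limsup_{n\to\infty}R_n\big(T_n(\hat g)\big)\le1\qquad\text{and}\qquad\liminf_{n\to\infty}\ \inf_{\tilde T}R_n(\tilde T)\ge\frac45 .$$

*If $\theta_n(T_n,g_*)$ tends to $0$ or to $1$, then $4/5$ can be replaced by $1$.*

The competitor $\tilde T$ may be tailored to $T_n$ and $g_*$, while $\hat g$ uses neither. The norms (3.1) are uniformly equivalent to $N_n$ on $\mathcal G$. Hence Corollary 1, together with the density-scale lower bound for $g_*\equiv1$ and $B=B_0$, also shows that every fixed $B$ gives the minimax *rate* over $\mathcal G$.

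The next result identifies two cases in which the constant is exact.

**Corollary 2.** *Let the kernel and $T$ be fixed, and suppose $\epsilon_n\to0$.*

*(a) If $V=\sup_{u\in\mathcal H_0\setminus\{0\}}T(u)^2/I_{g_*}(u)$ is finite, then $\sqrt n\,[T(\hat g)-T(g_*)]\to N(0,V)$ in law under $g_*$. Thus $T(\hat g)$ attains the information bound.*

*(b) If $V<\infty$, or if $\rho_{\lceil n/2\rceil}(T,g_*)/\rho_n(T,g_*)\to1$, then $R_n(T(\hat g))/\inf_{\tilde T}R_n(\tilde T)\to1$.*

### 4.2 Wald intervals

The number $\rho_n(T,\hat g)$ is the standard error obtained by inverting the penalized information, as in the intervals of Wahba (1983). It may be defined arbitrarily when $\hat g$ has a zero or that information is singular.

**Theorem 3.** *Suppose $\epsilon_n\to0$ and $z\ge\sqrt3$. Let $\mathcal C_n$ be either $\{g\in\mathcal G:J(L(g))\le B\}$ or $\mathcal N_n$. Then*

$$\liminf_{n\to\infty}\ \inf_T\inf_{g\in\mathcal C_n}P_g\big\{|T(\hat g)-T(g)|\le z\rho_n(T,\hat g)\big\}\ge2\Phi(z)-1 .$$

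In particular, $T(\hat g)\pm1.96\,\rho_n(T,\hat g)$ is an asymptotically valid 95% interval even when the bias dominates the variance. The threshold $2\Phi(\sqrt3)-1\approx0.917$ in the underlying normal inequality was found numerically by Kaplan and Liu (2025).

## 5 The Log-Density Penalty

In this section $p=1$, $m=2$ and $L(g)=\log g$.

### 5.1 Standard kernels

Consider the following fixed kernels on $[0,1]$.

- **(E)** The normal kernel with mean $a_0+a_1x$ and fixed variance, the gamma kernel with scale $a_0+a_1x$ and fixed shape, or the Poisson kernel with mean $a_0+a_1x$. Here $a_1>0$, and $a_0>0$ in the last two cases.
- **(L)** The double exponential kernel $f(y|x)=e^{-|y-x|/\sigma}/(2\sigma)$.

**Theorem 4.** *(a) In case (E), $\omega_n=O((\log\log n/\log n)^{3/2})$ and $d_n=O(\log n)$. In case (L), $\omega_n=O(n^{-3/16})$ and $d_n=O(n^{1/8})$. Hence $\epsilon_n\to0$.*

*(b) Let $M'$ be a sufficiently large constant. For all large $n$ and every true density in $\mathcal G$, with probability at least $1-1/n$, the maximizers of (2.1) over all positive densities in $\mathcal H$ exist and are exactly the restricted maximizers of Section 2.*

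Testing the definition of $\omega_n$ with one fixed function gives $1/n=O(\omega_n^2)=O(\epsilon_n^2)$. So for these kernels and large $n$, the results of Sections 3 and 4 hold for the unrestricted NPMPLE (1.2) with $\lambda=1/(2nB)$.

### 5.2 A kernel for which the log-density penalty fails

**Theorem 5.** *There are a constant $c>0$, a sequence $n_k\to\infty$, and a kernel on a countable sample space with the following properties. The kernel is positive and continuous in $x$, and it identifies all mixing distributions on $[0,1]$. If the true density is uniform, then for every $B>0$, with probability tending to one along $n_k$, no density with $\|g-1\|_\infty\le c$ maximizes (2.1) on the log scale. This holds without restriction, and also under the restriction of Section 2 if $M'\ge3$.*

For the same kernel and the same $\lambda$, the density-scale estimate satisfies Theorems 2 and 3. The reason for the difference is that the log-density penalty charges less for a small wiggle where $g$ is high. The estimate can therefore profit from creating large waves that the data cannot detect and fitting noise on their crests.

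## 6 Concluding Remarks

For linear functionals of a smooth positive mixing density, the choice $\lambda=1/(2nB)$ with the penalty on the density scale is nearly optimal for every identifiable kernel. The degree of ill-posedness affects the attainable accuracy $\rho_n$, but it does not affect the tuning.

The smoothness order $m$ is taken as given. The sharp constant and the coverage guarantee refer to the roughness bound $B$, although the rates do not depend on it. We make no claim of optimality for integrated squared error, or for densities that vanish or have unbounded support. The theorems concern maximizers of (2.1), and not the convergence of an algorithm for finding them.

## Appendix

### Proof of Proposition 1

A density satisfies $\|g\|_\infty\le C(1+J(g)^{1/2})$, and $Kg\le\|g\|_\infty$. Along a maximizing sequence, $L(g)$ is therefore bounded in $\mathcal H$ on the density scale. The same holds on the log scale because of the restriction. A subsequence converges weakly in $\mathcal H$ and uniformly, and its limit gives a maximizer by lower semicontinuity of $J$.

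Identifiability is equivalent to injectivity of $K:\mathcal H_0\to L_2(\mu)$. If $Ku=0$ with $u\ne0$, then $\omega_n\ge\|u\|_\infty/J(u)^{1/2}>0$ for all $n$. Conversely, $\omega_n$ is nonincreasing. If it does not tend to zero, there are $u_n\in\mathcal H_0$ with $\|u_n\|_\infty=1$ and $N_n(u_n)$ bounded. A subsequence converges weakly and uniformly to some $u\in\mathcal H_0$ with $\|u\|_\infty=1$ and $Ku=0$. □

### Preliminaries

Until the proof of Theorem 4, constants do not depend on the kernel or on $n$. We write $\omega=\omega_n$ and assume that it is small.

Let $\|u\|_{\mathcal H}=\|u\|_\infty+J(u)^{1/2}$. We use the Moser inequalities (Taylor, 2011, Chapter 13, Section 3), which pass to the cube by extension:

$$\|uv\|_{\mathcal H}\le C\big(\|u\|_\infty\|v\|_{\mathcal H}+\|v\|_\infty\|u\|_{\mathcal H}\big),\qquad\|\Psi(v)\|_{\mathcal H}\le C\|v\|_{\mathcal H}. \tag{a-1}$$

In the second inequality, $\Psi(0)=0$ and $\Psi$ is smooth on a compact interval containing $0$ and the range of $v$. The constant depends on $\Psi$ and that interval. In particular, $1/g$ and $\log g$ are bounded in $\mathcal H$ for $g\in\mathcal G$. Also, for $\|v\|_\infty\le1/2$,

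$$\|\log(1+v)-v\|_{\mathcal H}\le C\|v\|_\infty\|v\|_{\mathcal H},\qquad\Big\|\frac{uv}{1+v}\Big\|_{\mathcal H}\le C\big(\|u\|_\infty\|v\|_{\mathcal H}+\|v\|_\infty\|u\|_{\mathcal H}\big). \tag{a-2}$$

Fix $g\in\mathcal G$ and drop it from the notation. On the density scale, $\|\cdot\|$ and $N_n$ are equivalent because $M^{-1}\le Kg\le M$. On the log scale, (a-1) and $\|u\|_\infty\le\omega N_n(u)$ give $\|u\|\le CN_n(u)$ and $N_n(u)\le C\|u\|+C\omega N_n(u)$, so the same is true. Thus on both scales

$$\|u\|_\infty\le C\omega\|u\|,\qquad\|u\|_{\mathcal H}\le C\|u\|,\qquad\|\xi(y)\|\le C\omega,\qquad\|b\|\le C. \tag{a-3}$$

Write $\xi_i=\xi(Y_i)$. Then $E\xi_i=0$, and the operator $S=nE(\xi_1\otimes\xi_1)$ satisfies

$$\langle Su,u\rangle=nI(u),\qquad\langle(1-S)u,u\rangle=B^{-1}\|Du\|_2^2 .$$

In particular $0\le S\le1$.

**Lemma 1.** *For every kernel, $nE\|\xi_1\|^4\le C\omega^{2\gamma}$ and $E\|\zeta\|_\infty^2\le C\omega^{2\gamma}$.*

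*Proof.* Let $s=m/p-1/2$. Then $s>1/2$ and $\gamma=1-1/(2s)$. For $j\ge0$, let $W_j$ consist of those $u\in\mathcal H_0$ that are $L_2$-orthogonal, on each dyadic cube of side $2^{-j}$, to all polynomials of degree less than $m$. These closed subspaces decrease to $\{0\}$ and have codimension at most $C2^{jp}$. The Sobolev–Poincaré inequality on each cube gives, as in Birman and Solomyak (1967),

$$\|u\|_\infty\le C2^{-jps}J(u)^{1/2}\le C2^{-jps}\|u\|,\qquad u\in W_j .$$

Let $P_j$ be the projection onto $W_j$ that is orthogonal for $\langle\cdot,\cdot\rangle$. Since $|\langle\xi(y),u\rangle|\le M\|u\|_\infty$ and $S\le1$,

$$\|P_j\xi(y)\|\le C_12^{-jps}\ \text{ for all }y,\qquad nE\|(1-P_j)\xi_1\|^2\le C2^{jp}.$$

Given $0<t\le1$, take the least $j\ge0$ with $C_12^{-jps}\le t/2$. Then $\|\xi_1\|>t$ forces $\|(1-P_j)\xi_1\|>t/2$, so Markov's inequality gives

$$nP(\|\xi_1\|>t)\le Ct^{-2-1/s}.$$

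By (a-3), $nE\|\xi_1\|^4\le C\int_0^{C\omega}t^{1-1/s}dt\le C\omega^{2\gamma}$.

Next let $V_0=\mathcal H_0\ominus W_0$ and $V_j=W_{j-1}\ominus W_j$. On $V_j$ we have $\|u\|_\infty\le C\min(\omega,2^{-jps})\|u\|$. The projection of $\zeta$ onto $V_j$ has mean squared norm at most $\dim V_j\le C2^{jp}$. Therefore

$$(E\|\zeta\|_\infty^2)^{1/2}\le C\sum_{j\ge0}2^{jp/2}\min(\omega,2^{-jps})\le C\omega^\gamma.\qquad\square$$

**Lemma 2.** *Let $\bar u=\zeta+b$ and $\Delta=\sum_i\xi_i\otimes\xi_i-S$. With $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm,*

$$E\|\Delta\|_{HS}^2+E\|\Delta\bar u\|^2+E\sum_i\langle\xi_i,\bar u\rangle^4\le C\omega^{2\gamma}.$$

*Proof.* Let $\kappa=nE\|\xi_1\|^4$ and $A_i=\xi_i\otimes\xi_i-S/n$. The $A_i$ are independent and centered, so $E\|\Delta\|_{HS}^2=nE\|A_1\|_{HS}^2\le\kappa$. Hence $E\|\Delta b\|^2\le C\kappa$.

Write $\Delta\zeta=\sum_iA_i\xi_i+\sum_{i\ne j}A_i\xi_j$. The first sum has mean $nE(\|\xi_1\|^2\xi_1)$. Its inner product with a unit vector $w$ is at most $\kappa^{1/2}\langle Sw,w\rangle^{1/2}\le\kappa^{1/2}$. The total variance of the first sum is at most $C\omega^2\kappa$. In the second sum, terms with different sets $\{i,j\}$ are uncorrelated. Its mean squared norm is therefore at most

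$$2n^2E\|A_1\xi_2\|^2=2nE\operatorname{tr}(A_1SA_1)\le2\kappa .$$

Finally, $|\langle\xi_i,\xi_i+b\rangle|\le C\|\xi_i\|$. Given $\xi_i$, the terms of $\sum_{j\ne i}\langle\xi_i,\xi_j\rangle$ are independent, centered and bounded by $C\omega\|\xi_i\|$, with total variance at most $\|\xi_i\|^2$. The conditional fourth moment of this sum is thus at most $C\|\xi_i\|^4$. Summing over $i$ and applying Lemma 1 completes the proof. □

### Proof of Theorem 1

**Step 1: A concave criterion.** For $u\in\mathcal H_0$ with $g+u\ge0$, put $a_i=\langle\xi_i,u\rangle$ and

$$F(u)=\sum_i\log(1+a_i)-\frac1{2B}\|\nabla^mL(g)+Du\|_2^2 .$$

This function is concave. On $U=\{u\in\mathcal H_0:\|u/g\|_\infty\le1/2\}$ we have $|a_i|\le1/2$. The identity $(1+a)^{-1}=1-a+a^2/(1+a)$ gives

$$\nabla F(u)=\bar u-u-\Delta u+\sum_i\frac{a_i^2}{1+a_i}\xi_i,\qquad u\in U.$$

Let $\Omega_1=\{\|\Delta\|_{HS}\le1/2,\ \|\bar u/g\|_\infty\le1/8\}$. By the lemmas and (a-3), $P(\Omega_1^c)\le C\omega^{2\gamma}$. From now on we work on $\Omega_1$.

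For real $c_i$ we have $\|\sum c_i\xi_i\|^2\le\|S+\Delta\|\sum c_i^2\le\frac32\sum c_i^2$. Hence

$$\|\nabla F(\bar u)\|\le R:=\|\Delta\bar u\|+3\Big(\sum_i\langle\xi_i,\bar u\rangle^4\Big)^{1/2},\qquad ER^2\le C\omega^{2\gamma}.$$

For $u\in U$,

$$-\nabla^2F(u)[w,w]=\sum_i\frac{\langle\xi_i,w\rangle^2}{(1+a_i)^2}+\langle(1-S)w,w\rangle\ge\frac49\langle(1+\Delta)w,w\rangle\ge\frac29\|w\|^2 .$$

Since $U$ is convex and contains $\bar u$, it follows that

$$\|u-\bar u\|\le\tfrac92\big(R+\|\nabla F(u)\|\big),\qquad u\in U. \tag{a-4}$$

Write $\hat u=\hat g-g$.

**Step 2: The density scale.** Here $F(u)$ differs from $nl_\lambda(g+u)$ by a term free of $u$. Take $\Omega=\Omega_1\cap\{R<1/9\}$, so that $P(\Omega^c)\le C\omega^{2\gamma}$. By (a-3), the ball $\|u-\bar u\|\le1$ lies in $U$. On its boundary, $F(u)\le F(\bar u)+R-1/9<F(\bar u)$. By concavity, $\hat u$ lies in the interior of this ball. Thus $\nabla F(\hat u)=0$, and (a-4) gives $\|\hat u-\bar u\|\le9R/2$.

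**Step 3: The log scale.** Put $v=\hat u/g$, $r=\|\hat u\|$ and $a_i=\langle\xi_i,\hat u\rangle$. Since $-1<a_i\le MM'$, we have $\log(1+a_i)\le a_i-c_1a_i^2$ for a constant $c_1>0$. The inequality $l_\lambda(\hat g)\ge l_\lambda(g)$ then gives

$$c_1\sum_ia_i^2+\frac{J(\log\hat g)}{2B}\le\|\zeta\|r+C.$$

The function $\log(\hat g/g)$ is uniformly bounded, so (a-1) gives $\|D\hat u\|_2^2=J(v)\le C(1+J(\log\hat g))$. Consequently

$$\tfrac12r^2\le\langle(1+\Delta)\hat u,\hat u\rangle=\sum_ia_i^2+B^{-1}\|D\hat u\|_2^2\le C(1+\|\zeta\|r).$$

With $Q=1+\|\zeta\|^2$, we obtain

$$r^2+J(\log\hat g)\le CQ. \tag{a-5}$$

Now $E\|\zeta\|^2=nE\|\xi_1\|^2\le Cd_n$ and $E\|\zeta\|^4\le3(E\|\zeta\|^2)^2+nE\|\xi_1\|^4$. Thus $E(\omega Q)^2\le C\epsilon_n^2$. Take $\Omega=\Omega_1\cap\{\omega Q\le c_0\}$ with $c_0$ small, so that $P(\Omega^c)\le C\epsilon_n^2$. On $\Omega$ we have $\|v\|_\infty\le C\omega r\le1/4$. Hence $\hat u\in U$, the restriction is inactive, and the derivative of $l_\lambda$ at $\hat g$ vanishes in every direction $w\in\mathcal H_0$.

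Subtracting this equation from the derivative of $F$, and writing $\tilde w=w/g$, we find

$$B\langle\nabla F(\hat u),w\rangle=\big(\nabla^m[\log(1+v)-v],\nabla^m\tilde w\big)-\Big(\nabla^m\log\hat g,\ \nabla^m\frac{\tilde wv}{1+v}\Big).$$

By (a-1) and (a-3),

$$\|v\|_\infty\le C\omega r,\qquad\|v\|_{\mathcal H}\le Cr,\qquad\|\tilde w\|_\infty\le C\omega\|w\|,\qquad\|\tilde w\|_{\mathcal H}\le C\|w\|.$$

So (a-2) and (a-5) give $\|\nabla F(\hat u)\|\le C\omega Q$. By (a-4), $\|\hat u-\bar u\|\le C(R+\omega Q)$.

On both scales we have shown that $E[\|\hat u-\bar u\|^21_\Omega]\le C\epsilon_n^2$. The bound in the supremum norm follows from Lemma 1 and $\|\hat u\|_\infty\le\|\zeta\|_\infty+C\omega(1+\|\hat u-\bar u\|)$. □

### Proof of Corollary 1

In (3.2), $\|Dw\|_2^2=B(1-\theta_n)$. Hence

$$\langle w,b\rangle^2\le(1-\theta_n)J(L(g))/B. \tag{a-6}$$

The sum of the first two terms of (3.2) thus has second moment at most $\max\{1,J(L(g))/B\}$. By Theorem 1, the remainder on $\Omega$ adds at most $C\epsilon_n$. The event $\Omega^c$ contributes at most $\epsilon_n^{-1}P(\Omega^c)\le C\epsilon_n$. □

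### Proof of Theorem 2

By (a-1), $\mathcal N_n\subset\mathcal G$ for large $n$, after enlarging $B_0$ if necessary.

**Step 1: Comparison of norms.** Let $g\in\mathcal G$, and let $\tilde g=g(1+v)$ be a density in $\mathcal H$ with $\|v\|_\infty\le1/2$. Then $|K\tilde g/Kg-1|\le\|v\|_\infty$. On the log scale, $D_{\tilde g}u-D_gu=-\nabla^m[(u/g)v/(1+v)]$. By (a-2) and (a-3),

$$\big|\,\|u\|_{\tilde g}-\|u\|_g\big|\le C\big(\|v\|_\infty+\omega\|v\|_{\mathcal H}\big)\|u\|_g . \tag{a-7}$$

The term $\omega\|v\|_{\mathcal H}$ is absent on the density scale. It follows that $\rho_n(T_n,g)/\rho_n(T_n,g_*)\to1$ uniformly on $\mathcal N_n$.

**Step 2: Upper bound.** Let $g\in\mathcal N_n$ and $\|w\|_g=1$. For a smooth vector field $\phi$ supported in the interior of $\mathcal X$, integration by parts and (a-3) give

$$|(\nabla^mL(g_*),D_gw)|\le\sqrt B\,\|\nabla^mL(g_*)-\phi\|_2+C_\phi\,\omega .$$

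Such fields are dense in $L_2$, so the left side tends to zero uniformly. Since $J(L(g)-L(g_*))\le B$, the bias in (3.2) satisfies

$$|\langle w,b\rangle_g|\le\sqrt{1-\theta_n(T,g)}+o(1), \tag{a-8}$$

uniformly in $T$ and $g\in\mathcal N_n$. The proof of Corollary 1, with (a-8) in place of (a-6), and Step 1 give the upper bound.

**Step 3: Lower bound.** Let $w_n$ attain $\rho_n=\rho_n(T_n,g_*)$. It suffices to consider subsequences along which $\theta_n=\theta_n(T_n,g_*)$ converges to some $\theta$. Fix a finite $\tau>0$ with $\tau^2(1-\theta)<1$, and put $g_t=g_*+tw_n$ for $|t|\le\tau$. By (a-2) and (a-3),

$$\|g_t-g_*\|_\infty=O(\omega),\qquad J\big(L(g_t)-L(g_*)\big)^{1/2}\le\tau\sqrt{B(1-\theta_n)}+O(\omega).$$

So $g_t\in\mathcal N_n$ for large $n$. Also $T_n(g_t)=T_n(g_*)+t\rho_n$.

Under $g_*$, the variables $a_i=Kw_n(Y_i)/Kg_*(Y_i)$ are independent, centered and bounded by $C\omega$, with total variance $\theta_n$. Therefore $\sum a_i\to N(0,\theta)$ in law, and the log-likelihood ratio of $g_t$ is

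$$\sum_i\log(1+ta_i)=t\sum_ia_i-\tfrac12t^2\theta+o_P(1).$$

These experiments converge to that of observing $N(t\sqrt\theta,1)$. Any estimate of $t$ is improved by clipping it to $[-\tau,\tau]$, after which the truncation of the loss is inactive for large $n$. By the asymptotic minimax theorem (Le Cam, 1986), $\liminf\inf_{\tilde T}R_n(\tilde T)$ is at least the minimax quadratic risk for $t\in[-\tau,\tau]$ in the limit experiment.

If $\theta=0$, this risk is $\tau^2$, and we let $\tau\uparrow1$. Otherwise it is $\varrho(\tau\sqrt\theta)/\theta$, where $\varrho(a)$ is the minimax quadratic risk for a unit-variance normal mean in $[-a,a]$. It is known that

$$\varrho(a)\ge\frac45\,\frac{a^2}{1+a^2}\qquad\text{and}\qquad\lim_{a\to\infty}\varrho(a)=1;$$

see Donoho et al. (1990) and Bickel (1981), respectively. For $0<\theta<1$, letting $\tau^2\uparrow1/(1-\theta)$ gives $4/5$. For $\theta=1$, letting $\tau\to\infty$ gives $1$. □

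### Proof of Corollary 2

We have $n\rho_n^2=\sup_uT(u)^2/[I(u)+\|Du\|_2^2/(nB)]$, which increases to $V$. If $V<\infty$, then $\rho_n^2=T(w)^2\le V\theta_n/n$, so $\theta_n\to1$. Part (a) follows from (3.2), (a-6), Theorem 1 and the Lindeberg theorem.

Using $w$ as a test function at sample size $\lceil n/2\rceil$ gives $\rho_{\lceil n/2\rceil}^2\ge\rho_n^2/(1-\theta_n/3)$ for $n\ge2$. The second condition in (b) thus forces $\theta_n\to0$. In both cases Theorem 2 gives (b). □

### Proof of Theorem 3

Take any sequence of functionals $T_n$ and densities $g_n\in\mathcal C_n$. Theorem 1 and (a-7), together with (a-5) on the log scale, show that $\rho_n(T_n,\hat g)/\rho_n(T_n,g_n)\to1$ in probability.

Pass to a subsequence along which the variance and bias in (3.2) converge to $\theta$ and $\beta_0$. By (a-6) or (a-8), $\beta_0^2\le1-\theta$. The studentized error converges in law to $\sqrt\theta Z+\beta_0$, with $Z$ standard normal. If $\theta=0$, the coverage tends to one, because $z>1$.

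If $\theta>0$, the limiting noncoverage is increasing in $|\beta_0|$. It is therefore at most

$$N(\beta)=\Phi\Big(\frac{\beta-z}{\sqrt{1-\beta^2}}\Big)+\Phi\Big(\frac{-\beta-z}{\sqrt{1-\beta^2}}\Big),\qquad\beta=\sqrt{1-\theta}.$$

Differentiation shows that $N'(\beta)\le0$ if and only if

$$(1-z\beta)\exp\{2z\beta/(1-\beta^2)\}\le1+z\beta .$$

This is clear if $z\beta\ge1$. If $0<z\beta<1$, taking logarithms shows that it is equivalent to

$$\sum_{k\ge0}\beta^{2k}\le\sum_{k\ge0}\frac{(z\beta)^{2k}}{2k+1},$$

which holds because $z^{2k}\ge3^k\ge2k+1$. Hence $N(\beta)\le N(0)=2\Phi(-z)$. □

### Proof of Theorem 4

Constants may now depend on the kernel. Let $r_n=\log\log n/\log n$ in case (E) and $r_n=n^{-1/8}$ in case (L).

**Step 1: The bound on $\omega_n$.** We show that $\|u\|_2\le Cr_n^2N_n(u)$. The interpolation inequality $\|u\|_\infty\le C(r_n^{-1/2}\|u\|_2+r_n^{3/2}\|u''\|_2)$ then gives $\omega_n\le Cr_n^{3/2}$.

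In case (E), $(a_0+a_1x)^j$ has an unbiased estimate with second moment at most $(Cj)^{Cj}$, uniformly in $x$. It is a scaled Hermite polynomial, a multiple of $Y^j$, or a falling factorial, respectively. A polynomial $P$ of degree at most $k$ with $\|P\|_2\le1$ has coefficients at most $C^k$ in powers of $a_0+a_1x$. Take $k=\lfloor c/r_n\rfloor$ with $c$ small. Then each such $P$ has an estimate $q_P$ with

$$E[q_P(Y)|x]=P(x),\qquad E[q_P(Y)^2|x]\le n^{1/2}. \tag{a-9}$$

Thus $|\int Pu|=|\int q_PKu\,d\mu|\le n^{-1/4}N_n(u)$. By Jackson's theorem, $u$ is within $Ck^{-2}\|u''\|_2$ in $L_2$ of the polynomials of degree at most $k$. The claim follows.

In case (L), let $H(y)=\int f(y|x)u(x)dx$, so that $H-\sigma^2H''=u$ on $[0,1]$. The function $Ku$ is constant on each side of $[0,1]$. With all norms taken on $[0,1]$,

$$\int(Ku)^2d\mu\asymp\|H\|_2^2+H(0)^2+H(1)^2. \tag{a-10}$$

Combine $\|H''\|_2\le C(r_n^{-2}\|H\|_2+r_n^2\|H^{(4)}\|_2)$ with $\sigma^2H^{(4)}=H''-u''$. For large $n$ this gives

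$$\|u\|_2\le C\big(r_n^{-2}\|H\|_2+r_n^2\|u''\|_2\big)\le Cr_n^2N_n(u).$$

**Step 2: The bound on $d_n$.** The number $d_n$ is the trace of the form $n\int(Ku)^2d\mu$ relative to $N_n^2$. Suppose that $\int(Ku)^2d\mu\le\alpha_jJ(u)$ on a subspace of codimension $O(j)$, for each large $j$. The min–max principle then gives $d_n\le C+C\sum_j\min(1,n\alpha_j)$.

In case (E), write $f(y|x)=f_0(y)e^{y\eta(x)-A(x)}$. The range of $\eta$ is a compact subset of the open natural parameter space. Split $[0,1]$ into finitely many intervals $Q$ on which $\eta$ is within $\delta$ of its average $\eta_Q$. By Jensen's inequality, $h(y|1)\ge cf_0(y)e^{y\eta_Q}$ for each $Q$.

If $u$ is orthogonal on each $Q$ to $\eta^ie^{-A}$ for $0\le i<j$, Taylor's formula gives

$$\Big|\int_Qf(y|x)u(x)dx\Big|\le C\|u\|_\infty f_0(y)e^{y\eta_Q}\frac{(\delta|y|)^j}{j!}e^{\delta|y|}\le C2^{-j}\|u\|_\infty f_0(y)e^{y\eta_Q+3\delta|y|}.$$

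For a small fixed $\delta$, it follows that $\int(Ku)^2d\mu\le C4^{-j}\|u\|_\infty^2$. Imposing also $u(0)=u(1)=0$ gives $\alpha_j=C4^{-j}$. Hence $d_n=O(\log n)$.

In case (L), require that $H(0)=H(1)=0$ and that both $u$ and $H$ be orthogonal to linear functions on each of $j$ equal cells. Then $\|u\|_2\le Cj^{-2}\|u''\|_2$ and

$$\|H\|_2\le Cj^{-2}\|H''\|_2\le Cj^{-2}(\|H\|_2+\|u\|_2).$$

By (a-10), we may take $\alpha_j=Cj^{-8}$. Hence $d_n=O(n^{1/8})$. This proves (a).

**Step 3: A bound on the likelihood over all densities.** Let $g_0\in\mathcal G$ be the true density, and put

$$\Lambda(g)=\sum_i\log\frac{Kg(Y_i)}{Kg_0(Y_i)},\qquad\mathsf H^2(g)=\int\big(\sqrt{Kg}-\sqrt{Kg_0}\big)^2d\mu .$$

Let $E_n=\log^2n$ in case (E) and $E_n=n^{1/3}$ in case (L). We construct a set $\mathcal Y_n$ with $\sup_xP(Y\notin\mathcal Y_n|x)\le n^{-3}$, and a family of at most $e^{CE_n}$ densities $\tilde g$, such that every density $g$ satisfies $|\log Kg-\log K\tilde g|\le E_n/n$ on $\mathcal Y_n$ for some $\tilde g$.

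In case (E), take $\mathcal Y_n=\{|y|\le C\log n\}$. On this set,

$$\frac{h(y|g)}{f_0(y)}=\sum_j\frac{y^j}{j!}\int\eta^je^{-A}g\ \ge\ n^{-C'}.$$

The series is determined to relative error $1/n$ by the first $O(\log n)$ integrals, rounded to precision $n^{-C''}$. These integrals are bounded by a power of $n$, so there are $e^{O(\log^2n)}$ possibilities.

In case (L), take $\mathcal Y_n=\mathbb R$; it suffices to approximate on $[0,1]$. There the functions $h(\cdot|g)$ lie between two positive constants, and their derivatives are uniformly bounded and of uniformly bounded variation. They are thus differences of uniformly bounded, uniformly Lipschitz convex functions. Such a class has $\varepsilon$-entropy $O(\varepsilon^{-1/2})$ in the supremum norm (Bronshtein, 1976). Take $\varepsilon=cn^{-2/3}$.

For each $\tilde g$ we have $Ee^{\Lambda(\tilde g)/2}\le e^{-n\mathsf H^2(\tilde g)/2}$. By Markov's inequality and a union bound, with probability at least $1-1/n$, all observations lie in $\mathcal Y_n$ and $\Lambda(\tilde g)+n\mathsf H^2(\tilde g)\le CE_n$ for all $\tilde g$. The approximation property then gives

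$$\Lambda(g)+\tfrac12n\mathsf H^2(g)\le CE_n\quad\text{for all densities }g.$$

On this event, every positive density $g\in\mathcal H$ with $l_\lambda(g)\ge l_\lambda(g_0)$ satisfies

$$J(\log g)+n\mathsf H^2(g)\le CE_n. \tag{a-11}$$

**Step 4: Removal of the restriction.** We claim that, under (a-11), the averages of $g$ over intervals of length $A_0r_n$ lie between two positive constants, for a suitable constant $A_0$.

In case (E), (a-9), (a-11) and the Cauchy–Schwarz inequality show that the first $k$ Chebyshev moments of $g$ and $g_0$ differ by $O(n^{-1/4}\log n)$. Lift both laws symmetrically to the circle by $x=(1+\cos t)/2$. The Chebyshev moments become Fourier coefficients, and the lift of $g_0$ has a bounded density.

We use the Erdős–Turán inequality in the form of Niederreiter and Philipp (1973). If $\nu,\nu_0$ are laws on the circle and $\nu_0$ has a bounded density, their masses on any arc differ by at most

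$$C\Big(k^{-1}+\sum_{j=1}^kj^{-1}|\hat\nu(j)-\hat\nu_0(j)|\Big),$$

where $C$ depends only on the density bound. Hence $|\int_Q(g-g_0)|\le Cr_n$ for all intervals $Q$. The claim follows by taking $A_0$ large.

In case (L), let $\phi$ be a fixed smooth bump, translated and rescaled to width of order $r_n$. Then $\phi(Y)-\sigma^2\phi''(Y)$ is unbiased for $\phi(x)$ and has second moment $O(r_n^{-3})$. Thus

$$\Big|\int\phi\,(g-g_0)\Big|\le Cr_n^{-3/2}n^{-1/3}=o(r_n).$$

Bounding the indicator of an interval above and below by such bumps proves the claim.

Every interval of length $A_0r_n$ now contains a point where $|\log g|\le C$. Given $x$, take an interval of length $3A_0r_n$ in $[0,1]$ containing $x$, and choose such points in its first and last thirds. Comparing $\log g$ with the line through these two points gives

$$|\log g(x)|\le C+Cr_n^{3/2}J(\log g)^{1/2}\le C',$$

because $r_n^3E_n\to0$ in both cases. If $M'\ge e^{C'}$, every density with $l_\lambda(g)\ge l_\lambda(g_0)$ therefore obeys the restriction. Together with Proposition 1, this proves (b). □

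### Proof of Theorem 5

**Step 1: The form of the kernel.** An observation is a pair $(j,\pm)$, with

$$f((j,\pm)|x)=\tfrac12\pi_j\big(1\pm\psi_j(x)\big),\qquad\pi_j>0,\quad\sum_j\pi_j=1.$$

Each $\psi_j$ will be continuous and piecewise linear on a dyadic grid, with $\int\psi_j=0$ and $|\psi_j|\le1/2$. Fix a sequence $\chi_1,\chi_2,\ldots$ of such functions which, together with the constants, spans a dense subspace of $C[0,1]$. We include all of them among the $\psi_j$, which makes every mixing distribution identifiable.

Let $\nu_j$ be the number of observations with index $j$, and let $Z_j$ be the sum of their signs. For $g=1+u$, put $c_j=\int u\psi_j\in[-1/2,1/2]$. The contribution of index $j$ to the log-likelihood ratio of $g$ against the uniform density lies between

$$Z_jc_j-\nu_jc_j^2\qquad\text{and}\qquad Z_jc_j-\nu_jc_j^2/4 . \tag{a-12}$$

In particular it is at most $Z_j^2/\nu_j$, read as zero if $\nu_j=0$. This bound has expectation at most one.

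Let $\vartheta$ be a nonzero multiple of the second derivative of the B-spline of degree seven with knots $0,1/8,\ldots,1$, scaled so that $|\vartheta^{(4)}|\le1/2$. It is supported on $[0,1]$ and orthogonal to linear functions, and $\vartheta^{(4)}$ is continuous and piecewise linear.

Set $n_0=1$. At stage $k$, first add $\chi_k$ with weight $4^{-k}/n_{k-1}$, and call all functions chosen so far *old*. They are linear on the cells of a dyadic grid of mesh $1/N$. For a large power of two $D\ge N$, put

$$\sigma=D^{-5/2}\|\vartheta''\|_2,\qquad t=\sigma^{-2}D^{-1/2},\qquad n_k=\lceil4^kn_{k-1}Dt\rceil .$$

Add the $D$ *new* functions $\vartheta^{(4)}(Dx-i)$, $0\le i<D$, each with weight $t/n_k$.

The weights of all stages sum to at most $2/3$, and the remainder is assigned to $\psi=0$. In a sample of size $n_k$, an index from a later stage occurs with probability at most $4^{-k}$. We therefore consider only the contributions of the old and new indices. All limits in Steps 2 and 3 are as $D\to\infty$ with $k$ fixed, uniformly for $B\in[1/k,k]$.

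**Step 2: Densities near the truth.** Let $e_i$ be $\vartheta(Dx-i)$ normalized so that $\|e_i''\|_2=1$. The $e_i''$ are orthonormal. For the new indices, integration by parts gives $c_i=\sigma(u'',e_i'')$.

Put $z_i=\sigma Z_i$. Then $Ez_i^2=D^{-1/2}$ and $Ez_i^4\le\sigma^4(3t^2+t)=O(D^{-1})$. For $i\ne j$, $\operatorname{Cov}(Z_i^2,Z_j^2)=\operatorname{Cov}(\nu_i,\nu_j)\le0$. So for bounded nonnegative deterministic $\alpha_i$,

$$\sum_i\alpha_iz_i^2=D^{-1/2}\sum_i\alpha_i+O_P(1). \tag{a-13}$$

Since $D/t\to0$, Chebyshev's inequality also gives $\max_i\nu_i\le2t$ with probability tending to one.

Suppose $\|u\|_\infty\le c$ with $c$ small. We have $(\log g)''=u''/g-(u'/g)^2$, and the Gagliardo–Nirenberg inequality gives $\|u'\|_4^2\le C\|u\|_\infty(\|u''\|_2+\|u\|_\infty)$. Hence

$$\|u''\|_2\le(1+C_0c)J(\log g)^{1/2}+1$$

for an absolute constant $C_0$. The old indices contribute at most $O_P(1)$. By (a-12) and (a-13), uniformly over such $g$,

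$$n_k[l_\lambda(g)-l_\lambda(1)]\le O_P(1)+\Big(\sum_iz_i^2\Big)^{1/2}\|u''\|_2-\frac{J(\log g)}{2B}\le\frac B2D^{1/2}\big[(1+C_0c)^2+o_P(1)\big].$$

Fix $c$ so that $(1+C_0c)^2<9/8$.

**Step 3: A better density.** Let $q(x)=1+\frac12\cos(2\pi Nx)$ and $q_i=q(i/D)$, and set

$$g^\dagger=q+w,\qquad w=B\sum_iq_i^2z_ie_i .$$

Both $q-1$ and $w$ are orthogonal to the constants and to all old functions, so the old indices contribute nothing. Also

$$\|w\|_\infty+\|w'\|_\infty\le CBD^{-1/2}\max_i|z_i|=o_P(1).$$

With probability tending to one, $g^\dagger$ is thus a density with values in $[1/3,3]$. Moreover $(\log g^\dagger)''=w''/g^\dagger+O_P(1)$ uniformly in $x$, so

$$J(\log g^\dagger)=(1+o_P(1))B^2\sum_iq_i^2z_i^2 .$$

For the new indices, $c_i/\sigma=Bq_i^2z_i+(q'',e_i'')$. Therefore

$$\sum_iZ_ic_i=B\sum_iq_i^2z_i^2+O_P(D^{1/4}),\qquad\sum_i\nu_ic_i^2=O_P(1).$$

Since $\int q^2=9/8$, (a-12) and (a-13) give

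$$n_k[l_\lambda(g^\dagger)-l_\lambda(1)]=\frac B2D^{1/2}\Big[\frac98+o_P(1)\Big].$$

Choose $D$ so large that, for each $B\in[1/k,k]$, this exceeds the bound of Step 2 with probability at least $1-1/k$. This completes stage $k$. At sample size $n_k$, with probability at least $1-1/k-4^{-k}$, the density $g^\dagger$ has a larger criterion than every density within $c$ of the truth. □

## References

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *The Annals of Statistics 9*, 1301–1309.

Birman, M. Sh. and M. Z. Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik 73*, 331–355.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal 17*, 393–398.

Cai, Y., H. Gu, and T. Kenney (2025). Deconvolution density estimation with penalized MLE. *Statistical Analysis and Data Mining 18*.

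Cox, D. D. and F. O'Sullivan (1990). Asymptotic analysis of penalized likelihood and related estimators. *The Annals of Statistics 18*, 1676–1695.

Di Marzio, M., S. Fensore, C. Passamonti, and S. Pulcini (2026). Regularized-likelihood deconvolution with posterior-density reconstruction. arXiv:2608.00240.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics 22*, 238–270.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *The Annals of Statistics 19*, 633–667.

Donoho, D. L., R. C. Liu, and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *The Annals of Statistics 18*, 1416–1437.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics 19*, 1257–1272.

Ignatiadis, N. and S. Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. *Journal of the American Statistical Association 117*, 1149–1166.

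Juditsky, A. and A. Nemirovski (2009). Nonparametric estimation by convex programming. *The Annals of Statistics 37*, 2278–2300.

Kaplan, D. M. and X. Liu (2025). Confidence intervals for intentionally biased estimators. arXiv:2502.00450.

Kim, T. and B. Sen (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* New York: Springer.

Li, K.-C. (1982). Minimaxity of the method of regularization on stochastic processes. *The Annals of Statistics 10*, 937–942.

Liu, L., M. Levine, and Y. Zhu (2007). A functional EM algorithm for mixing density estimation via nonparametric penalized likelihood maximization. Technical Report 07-07, Department of Statistics, Purdue University. Published in *Journal of Computational and Graphical Statistics 18* (2009), 481–504.

Madrid-Padilla, O.-H., N. G. Polson, and J. Scott (2018). A deconvolution path for mixtures. *Electronic Journal of Statistics 12*, 1717–1751.

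Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probability Theory and Related Fields 138*, 411–449.

Niederreiter, H. and W. Philipp (1973). Berry–Esseen bounds and a theorem of Erdős and Turán on uniform distribution mod 1. *Duke Mathematical Journal 40*, 633–649.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Shang, Z. and G. Cheng (2013). Local and global asymptotic inference in smoothing spline models. *The Annals of Statistics 41*, 2608–2638.

Speckman, P. (1979). Minimax estimates of linear functionals in a Hilbert space. Unpublished manuscript.

Taylor, M. E. (2011). *Partial Differential Equations III: Nonlinear Equations* (2nd ed.). New York: Springer.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *Journal of the Royal Statistical Society, Series B 45*, 133–150.

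Werner, F. and T. Hohage (2012). Convergence rates in expectation for Tikhonov-type regularization of inverse problems with Poisson data. *Inverse Problems 28*, 104004.
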